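\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Mo}{M^{\circ}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Diff}{\mathrm{Diff}}
\newcommand{\Emb}{\mathrm{Emb}}
\DeclareMathOperator{\dv}{div}

\title{Transport maps as flows of driftless control-affine systems under state constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the transport of one smooth positive density into another by a driftless control-affine system whose trajectories may not leave a smooth compact domain. The system is assumed to be controllable in the interior. Suppose that at every boundary point a control field, or a bracket of two control fields, is transversal to the boundary. Then every diffeomorphism isotopic to the identity is the time-one flow of a smooth feedback that respects the constraint. On a uniformly convex domain, so is the optimal transport map for the quadratic cost. For systems of constant rank and generic domains this transversality condition is also necessary: where it fails, the final density must equal the initial one. If the system is bracket generating and brackets of length three, or four, suffice to cross the boundary, densities can still be transported by an almost everywhere defined flow, with a feedback that is bounded, or of finite energy, respectively. Examples on the unit ball of $\R^3$ show that the three thresholds are sharp.
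\end{abstract}

\section{Introduction}

Let $M$ be a compact manifold with boundary, for instance the closure of a smooth bounded domain $\Omega\subset\R^n$, and consider on $M$ the driftless system
\begin{equation}\label{eq:sys}
\dot x=\sum_{i=1}^m u_if_i(x).
\end{equation}
Given two probability measures $\mu$ and $\nu$ with smooth positive densities, we look for a time-varying feedback whose flow sends $\mu$ to $\nu$ and whose trajectories \emph{never leave $M$}.

Caponigro and Vicari~\cite{CV} proved that controllability of~\eqref{eq:sys} is enough when $M$ has no boundary. On a uniformly convex domain $\Omega$ they also realized the optimal transport map as a flow. For this they require controllability in a larger open set $E\supset\overline\Omega$, and the agents are free to travel through $E\setminus\overline\Omega$. If $\partial\Omega$ is a wall, such excursions are forbidden. The difficulty then lies at the \emph{characteristic points}, where all the $f_i$ are tangent to the wall. These points cannot be assumed away: if the $f_i$ span a distribution of constant rank less than $n$, every smooth bounded convex domain has some.

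We show that the answer is governed by the \emph{type} of the boundary. This is the least $s$ such that, at every boundary point, some bracket of the $f_i$ of length at most $s$ is transversal to $\partial M$. Assume that~\eqref{eq:sys} is controllable in the interior of $M$. There are three main results.

First, if the type is at most $2$, the wall costs nothing. Every diffeomorphism of $M$ isotopic to the identity is the time-one flow of a feedback that is smooth up to the boundary and keeps all trajectories in $M$. On a uniformly convex domain the same holds for the optimal transport map (Theorem~\ref{thm:maps}). No bracket condition is needed in the interior, and the characteristic set can be arbitrary.

Second, type $2$ is the exact threshold. A nondegenerate boundary point of type at least $3$ is fixed by every such flow, and transport is possible only if the two densities agree there (Theorem~\ref{thm:pinned}). For distributions of constant rank, nondegeneracy holds on generic domains. Thus smooth constrained transport is always possible on smooth bounded domains of the Heisenberg group, while it is obstructed on a generic uniformly convex domain of any Carnot group of step at least three.

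Third, for bracket generating systems we determine what survives beyond this threshold (Theorem~\ref{thm:ce} and Proposition~\ref{prop:sharp}). The outcome for the transport of $\mu$ to $\nu$ is the following. In types $3$ and $4$ the flow is defined almost everywhere and the transport map is not prescribed.
\begin{center}
\begin{tabular}{c|l|l}
type & always possible with & can be impossible with\\ \hline
$\le2$ & smooth feedback & \\
$3$ & bounded feedback & continuous feedback\\
$4$ & feedback of finite energy & bounded controls\\
$5$ & & controls of finite energy
\end{tabular}
\end{center}

\subsection{Contents}

Section~\ref{sec:ce} deals with the continuity equation. We solve the horizontal divergence equation with no flux through the boundary by explicit formulas, and obtain a Poincar\'e inequality as a by-product. Section~\ref{sec:maps} deals with prescribed maps. Its key step, Proposition~\ref{prop:lift}, detaches the whole of $M$ from the wall by a smooth feedback that oscillates infinitely many times. Section~\ref{sec:obs} contains the obstruction, the resulting necessary and sufficient conditions, and the examples.

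\subsection{State of the art}

For a fully actuated system, the transport of densities is Moser's theorem~\cite{Moser}, extended to manifolds and domains with boundary in~\cite{Ban74,DM}. On closed manifolds, the nonholonomic version is due to Khesin and Lee~\cite{KL}, and the realization of prescribed diffeomorphisms to Agrachev and Caponigro~\cite{AC}. Further exact results without state constraints are in~\cite{AT,Rag,CV,AG}.

Khesin and Lee also treat manifolds with boundary. Their method rests on the Poisson equation for the sub-Laplacian, as does the approach of Elamvazhuthi~\cite{E24,E26}. In the presence of a boundary this method depends on solvability and regularity for a Neumann problem, both of which are delicate at characteristic points. Jerison~\cite{Jer} showed that subelliptic estimates can fail there on smooth domains, and our examples are in the spirit of his. Monti and Morbidelli~\cite{MM} proved that $C^{1,1}$ domains are non-tangentially accessible in groups of step two, and gave conditions for the John property in step three. So the special role of step two is known for the metric geometry of domains. Optimal transport with input and density constraints is studied in~\cite{WR}. To our knowledge, feedbacks that are smooth up to a characteristic boundary, the constrained realization of prescribed maps, and the obstruction of Theorem~\ref{thm:pinned} have not been obtained before.

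For single trajectories, state constraints are usually handled by Soner's inward pointing condition~\cite{Soner}, which here means type $1$. Colombo, Khalil and Rampazzo~\cite{CKR} replaced it by a condition on Lie brackets, using rotating controls. Proposition~\ref{prop:lift} uses brackets in a similar way, but must move all points at once by one smooth flow. Solving an underdetermined equation by a differential operator, as we do in Section~\ref{sec:ce}, is an idea of Gromov~\cite[Section 2.3.8]{Gromov}. Finally, a point has type at least $3$ exactly when its conormal satisfies the Goh condition~\cite[Chapter 20]{AS}.

\subsection{Preliminaries}

Throughout, $M$ is a compact connected smooth manifold of dimension $n\ge2$, with nonempty boundary $\partial M$ and interior $\Mo$. Smoothness on $M$ is meant up to the boundary. We fix a smooth positive volume $dV$, with divergence $\dv$. A probability measure $\mu=\rho_\mu\,dV$ is \emph{smooth and positive} if $\rho_\mu\in C^\infty(M)$ and $\rho_\mu>0$ on $M$.

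The fields $f_1,\dots,f_m$ are smooth on $M$. A field $\sum_iw_if_i$ with smooth coefficients is called \emph{horizontal}. For $I=(i_1,\dots,i_l)$ we write $|I|=l$ and $f_I=[f_{i_1},[\dots,[f_{i_{l-1}},f_{i_l}]\dots]]$. The system is \emph{bracket generating} at $x$ if the vectors $f_I(x)$ span $T_xM$.

Fix a smooth function $r\ge0$ on $M$ with $r^{-1}(0)=\partial M$ and $dr\ne0$ on $\partial M$. Set
\[
h_i=f_ir,\qquad h=(h_1,\dots,h_m),\qquad \omega_{ij}=[f_i,f_j]r,\qquad \lambda=\sqrt{r+|h|^2}.
\]

\begin{definition}
The \emph{type} of $p\in\partial M$ is the least $|I|$ such that $f_Ir(p)\neq0$, and is $\infty$ if there is no such $I$. The type of $\partial M$ is the supremum of the types of its points. A point of type at least $2$ is \emph{characteristic}.
\end{definition}

\begin{definition}
System~\eqref{eq:sys} is \emph{controllable in $\Mo$} if any two points of $\Mo$ are joined by a trajectory contained in $\Mo$, with a bounded measurable open-loop control.
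\end{definition}

We regard $M$ as the subset $\{r\ge0\}$ of a closed manifold, such as its double, to which all the data are extended with $r^{-1}(0)=\partial M$. Trajectories that stay in $M$ do not depend on the extension. The flow of a vector field $X$ is denoted by $e^{tX}$.

\begin{definition}
A feedback $\bu:[0,1]\times M\to\R^m$ is \emph{regular} if it is measurable in $t$, smooth in $x$, and bounded together with each of its $x$-derivatives. It is \emph{smooth} if it is $C^\infty$ on $[0,1]\times M$. Its flow is denoted by $\phi^t_{\bu}$. We call $\bu$ \emph{confined} if $\phi^t_{\bu}(M)\subset M$ for all $t\in[0,1]$.
\end{definition}

If $\sum_iu_if_i$ is tangent to $\partial M$, then $\bu$ is confined. The converse is false, since a confined flow may vacate part of $M$ at intermediate times. As there is no drift, smooth feedbacks can be run backwards, and can be concatenated smoothly after a change of time. The \emph{length} of a trajectory is $\int|u|\,dt$.

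\section{Controllability of the continuity equation with a wall}\label{sec:ce}

In this section $\mu$ is moved to $\nu$ along the curve $\mu_t=\rho_t\,dV$, where $\rho_t=(1-t)\rho_\mu+t\rho_\nu$. Let $\mathcal I$ be the ideal of $C^\infty(\partial M)$ generated by the restrictions of the functions $h_i$ and $\omega_{ij}$.

\begin{theorem}\label{thm:ce}
Let \eqref{eq:sys} be controllable in $\Mo$, and let $\mu,\nu$ be smooth and positive.
\begin{itemize}
\item[$(i)$] If $\partial M$ has type at most $2$, there is a smooth feedback $\bu$, with $\sum_iu_if_i$ tangent to $\partial M$, such that $(\phi^t_{\bu})_\#\mu=\mu_t$ for all $t\in[0,1]$.
\item[$(ii)$] If $\partial M$ has type at most $3$, the same holds provided that $(\rho_\mu-\rho_\nu)|_{\partial M}\in\mathcal I$.
\item[$(iii)$] Let $\partial M$ have type at most $s\in\{3,4\}$, and let \eqref{eq:sys} be bracket generating at the points of type at least $3$. Then there is $\bu\in C^\infty([0,1]\times\Mo,\R^m)$, with
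\[
|\bu|\le C\lambda^{3-s},
\]
whose flow exists in $\Mo$ on $[0,1]$ for almost every initial point and satisfies $(\phi^t_{\bu})_\#\mu=\mu_t$. This feedback is bounded if $s=3$. Its energy $\int_0^1\!\int|\bu|^2d\mu_t\,dt$ is finite if $s=4$.
\end{itemize}
\end{theorem}

In the interior we use the compactly supported form of the theorem of Agrachev and Caponigro. We recall its proof, following~\cite{AC,CV}. Let $\Diff_c(\Mo)$ be the group of time-one maps of compactly supported isotopies of $\Mo$.

\begin{proposition}\label{prop:int}
If \eqref{eq:sys} is controllable in $\Mo$, every $P\in\Diff_c(\Mo)$ is the time-one flow of a smooth feedback with compact support in $(0,1)\times\Mo$.
\end{proposition}

\begin{proof}
These flows form a group $G$. The family $\{af_i: a\in C_c^\infty(\Mo),\ 1\le i\le m\}$ has $\Mo$ as its only orbit. By the Orbit Theorem~\cite{Sus}, each point has a neighborhood with a frame of the form $X_j=(Q_j)_*f_{i_j}$, where $Q_j\in G$ and $j=1,\dots,n$. By fragmentation~\cite[Lemma 2.1.8]{Ban97}, it suffices to treat a $P$ that is supported in a fixed compact subset of such a neighborhood and is $C^1$-close to the identity.

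The implicit function theorem gives
\[
P(x)=e^{t_n(x)X_n}\circ\dots\circ e^{t_1(x)X_1}(x),
\]
where the $t_j$ are smooth, $C^1$-small and zero outside the support of $P$. Switch on $t_1,\dots,t_n$ one after the other, replacing $t_j$ by $\tau t_j$ with $\tau\in[0,1]$. This produces an isotopy from the identity to $P$. In its $j$-th stage the velocity field is $b_j(\tau,\cdot)X_j$, with $b_j$ smooth and compactly supported. The flow of this field is conjugate by $Q_j$ to that of $b_j(\tau,Q_j(\cdot))f_{i_j}$. Hence $P\in G$.
\end{proof}

For a vector field $X$ write $X^\dagger a=\dv(aX)=Xa+a\dv X$. This is the Lie derivative of the density $a\,dV$, so
\begin{equation}\label{eq:dagger}
[X,Y]^\dagger=X^\dagger Y^\dagger-Y^\dagger X^\dagger .
\end{equation}
As in Moser's proof, we shall solve
\begin{equation}\label{eq:div}
\sum_{i=1}^mf_i^\dagger w_i=g,\qquad g=\rho_\mu-\rho_\nu .
\end{equation}
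The feedback $u_i=w_i/\rho_t$ then satisfies $\partial_t\rho_t+\dv(\rho_t\sum_iu_if_i)=0$.

\subsection{Proof of Theorem~\ref{thm:ce}, parts $(i)$ and $(ii)$}

Let $\mathcal R$ be the space of divergences of smooth horizontal fields tangent to $\partial M$. Its elements have zero mean.

\begin{lemma}\label{lem:R}
If \eqref{eq:sys} is controllable in $\Mo$, then $\mathcal R$ contains
\begin{itemize}
\item[$(a)$] every $g\in C_c^\infty(\Mo)$ with zero mean;
\item[$(b)$] $f_I^\dagger a$, whenever $|I|\le2$ and $a\in rC^\infty(M)$;
\item[$(c)$] $f_I^\dagger a$, whenever $|I|=3$ and $a\in r^2C^\infty(M)$.
\end{itemize}
\end{lemma}

\begin{proof}
$(a)$ For small $\eps>0$, Moser's theorem with compact supports gives an element of $\Diff_c(\Mo)$ sending $(1+\eps g)dV$ to $dV$. Realize it by a feedback $\bu$ as in Proposition~\ref{prop:int}, and let $\varrho_t$ be the density at time $t$. Integrating the continuity equation in time gives $\eps g=\sum_if_i^\dagger\int_0^1\varrho_tu_i\,dt$.

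$(b)$ The case $|I|=1$ is clear. Let $a=rb$. By~\eqref{eq:dagger}, $[f_i,f_j]^\dagger a$ is the divergence of $X=(f_j^\dagger a)f_i-(f_i^\dagger a)f_j$. On $\partial M$ we have $f_i^\dagger a=bh_i$, so $Xr=b(h_jh_i-h_ih_j)=0$ there.

$(c)$ Write $f_I=[f_i,Y]$ with $Y$ of length two. Then $f_I^\dagger a=f_i^\dagger(Y^\dagger a)-Y^\dagger(f_i^\dagger a)$. Both $Y^\dagger a$ and $f_i^\dagger a$ vanish on $\partial M$, so $(b)$ applies.
\end{proof}

\begin{lemma}\label{lem:loc}
Let $\partial M$ have finite type, and let a neighborhood $U_p$ of each $p\in\partial M$ be given. Every $g\in C^\infty(M)$ with zero mean is a finite sum
\[
g=g_0+\sum_{k\ge1}f_{I_k}^\dagger a_k .
\]
Here $g_0\in C_c^\infty(\Mo)$ has zero mean, and $a_k\in rC^\infty(M)$ is supported in $U_{p_k}$ for some point $p_k$ of type $|I_k|$. If $g$ vanishes on $\partial M$, then $a_k\in r^2C^\infty(M)$.
\end{lemma}

\begin{proof}
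For each $p$ choose a shortest bracket $f_I$ transversal to $\partial M$ at $p$. Its flow gives a chart $(x',\tau)\in W\times[0,\eps)$ inside $U_p$, with $W$ open in $\partial M$ and $f_I=\pm\partial_\tau$. By a partition of unity, $g$ is the sum of a function in $C_c^\infty(\Mo)$ and of finitely many functions $g_k$ compactly supported in such charts.

Solve the linear ordinary differential equation $f_{I_k}^\dagger a=g_k$ with $a=0$ at $\tau=0$. Let $a_k=\chi(\tau)a$, where $\chi$ is a cutoff equal to $1$ near $0$. Then $g_k-f_{I_k}^\dagger a_k$ vanishes near $\partial M$. If $g$ vanishes on $\partial M$, so does $\partial_\tau a_k$. Finally $\int f_{I_k}^\dagger a_k\,dV=0$, so the remainder $g_0$ has zero mean.
\end{proof}

\begin{proof}[Proof of parts $(i)$ and $(ii)$]
If the type is at most $2$, then $|h|^2+\sum\omega_{ij}^2>0$ on $\partial M$, so $\mathcal I=C^\infty(\partial M)$. It is therefore enough to prove $(ii)$.

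Choose smooth functions $b_i,b_{ij}$ on $M$ with $g=\sum b_ih_i+\sum b_{ij}\omega_{ij}$ on $\partial M$. The function
\[
g-\sum_if_i^\dagger(rb_i)-\sum_{i,j}[f_i,f_j]^\dagger(rb_{ij})
\]
has zero mean and vanishes on $\partial M$. By Lemmas~\ref{lem:loc} and~\ref{lem:R} it belongs to $\mathcal R$, and hence so does $g$. Thus~\eqref{eq:div} has a smooth solution with $\sum_iw_if_i$ tangent to $\partial M$. The flow of $u_i=w_i/\rho_t$ consists of diffeomorphisms of $M$ and sends $\mu$ to $\mu_t$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ce}, part $(iii)$}

For longer brackets the cancellation in Lemma~\ref{lem:R}$(b)$ is lost. We compensate by raising the order of vanishing of the coefficient at the boundary, at the price of a singularity on the set $\{\lambda=0\}$.

\begin{lemma}\label{lem:symbol}
Let $a\in rC^\infty(M)$ and $|J|=s$, and let \eqref{eq:sys} be bracket generating on the support $K$ of $a$. Then $f_J^\dagger a=\sum_if_i^\dagger w_i$ in $\Mo$, with $w_i\in C^\infty(\Mo)$ and $|w_i|\le Cr\lambda^{1-s}$.
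\end{lemma}

\begin{proof}
Let $S^\alpha$ be the space of functions $c\in C^\infty(\Mo)$ such that
\[
|f_{i_1}\cdots f_{i_k}c|\le C_k\lambda^{\alpha-k}\qquad\text{for all $k\ge0$ and all $i_1,\dots,i_k$.}
\]
Since $\lambda$ is bounded, $C^\infty(M)\subset S^0$, and $S^\alpha\subset S^\beta$ for $\alpha\ge\beta$. Moreover $S^\alpha S^\beta\subset S^{\alpha+\beta}$, and both $f_I$ and $f_I^\dagger$ map $S^\alpha$ into $S^{\alpha-|I|}$. We have $h_i\in S^1$, hence $r,\lambda^2\in S^2$, and $\lambda^{-2}\in S^{-2}$ by the chain rule. Therefore $\sigma=r/\lambda^2\in S^0$, and
\begin{equation}\label{eq:lose}
f_I^\dagger(\sigma^{j+1}S^\alpha)\subset\sigma^jS^{\alpha-|I|}\qquad(j\ge0).
\end{equation}
Since $|h|^2/\lambda^2=1-\sigma$, we also have
\[
\sum_ih_if_i\sigma=1-\sigma-\sigma\lambda^{-2}\sum_ih_if_i(\lambda^2)\in1+\sigma S^0 .
\]
Consequently, for each $c\in S^\alpha$ there is $c'\in S^\alpha$, supported in the support of $c$, with
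\begin{equation}\label{eq:raise}
\sigma^jc=\sum_if_i^\dagger(\sigma^{j+1}c_i)+\sigma^{j+1}c',\qquad c_i=\frac{h_ic}{j+1}\in S^{\alpha+1}.
\end{equation}

For $j\ge1$, let $E_j$ be the span of the functions $f_I^\dagger(\sigma^jc)$, where $I$ is arbitrary and $c\in S^{|I|+2-s}$ vanishes outside $K$. Let $H$ be the span of the functions $f_i^\dagger(\sigma c)$ with $c\in S^{3-s}$. Writing $a=rb=\sigma\lambda^2b$, we see that $f_J^\dagger a\in E_1$. The lemma follows once we show that $E_1\subset H$.

First, $E_j\subset H+E_{j+1}$ for $j\ge1$. Indeed, by~\eqref{eq:raise} and~\eqref{eq:dagger},
\[
f_I^\dagger(\sigma^jc)=\sum_if_i^\dagger\big(f_I^\dagger(\sigma^{j+1}c_i)\big)-\sum_i[f_i,f_I]^\dagger(\sigma^{j+1}c_i)+f_I^\dagger(\sigma^{j+1}c').
\]
The first sum lies in $H$ by~\eqref{eq:lose}, and the other terms lie in $E_{j+1}$.

Next, choose $N$ so that the brackets of length at most $N$ span the tangent space on a neighborhood of $K$. We claim that $E_N\subset H$. Near $K$, longer brackets are smooth combinations of these, and $(bY)^\dagger c=Y^\dagger(bc)$. So it suffices to consider generators $f_I^\dagger(\sigma^Nc)$ with $|I|\le N$. By~\eqref{eq:dagger}, $f_I^\dagger$ is a signed sum of products of $|I|$ operators $f_i^\dagger$. By~\eqref{eq:lose}, the $|I|-1$ innermost factors send $\sigma^Nc$ into $\sigma^{N-|I|+1}S^{3-s}\subset\sigma S^{3-s}$. This proves the claim, and hence $E_1\subset H$.
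\end{proof}

\begin{lemma}\label{lem:integr}
If $\partial M$ has finite type, then $\lambda^{-2}\in L^1(M)$.
\end{lemma}

\begin{proof}
Near $p\in\partial M$ take coordinates $(x',r)$ and put $h^0(x')=h(x',0)$. Then $\lambda^2\ge c\,(r+|h^0|^2)$ with $c>0$. Integrating in $r$, it suffices to show that $\log|h^0|$ is integrable near $p$.

The fields $f_i-h_i^0\partial_r$ are tangent to $\partial M$, and so are their brackets. If $h^0$ vanished to infinite order at $p$, the type of $p$ would be infinite. So either $h^0(p)\ne0$, and we are done, or some directional derivative $\partial_v^kh_i^0$ with $k\ge1$ is nonzero near $p$. In the second case we apply the one-dimensional sublevel set estimate (see~\cite{CCW}) on lines parallel to $v$. It shows that, near $p$, the set $\{|h_i^0|<\eps\}$ has measure $O(\eps^{1/k})$. This gives the integrability.
\end{proof}

\begin{proof}[Proof of part $(iii)$]
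Apply Lemma~\ref{lem:loc} to $g$, choosing $U_p$ so that the system is bracket generating on it whenever $p$ has type at least $3$. Treat $g_0$ and the terms with $|I_k|\le2$ by Lemma~\ref{lem:R}, and the other terms by Lemma~\ref{lem:symbol}. We obtain a solution $w$ of~\eqref{eq:div}, smooth in $\Mo$, such that $X=\sum_iw_if_i$ satisfies
\begin{equation}\label{eq:bounds}
|w|\le C\lambda^{3-s},\qquad |Xr|\le Cr\lambda^{2-s}.
\end{equation}
Put $\bu=w/\rho_t$. The bound on $\bu$ follows, and the energy is finite by Lemma~\ref{lem:integr}.

It remains to study the flow, for which we use the avoidance argument of Aizenman~\cite{Aiz}. Let $W_t$ be the open set of points whose trajectory exists in $\Mo$ on $[0,t]$. The continuity equation holds classically in $\Mo$, so $\phi^t_{\bu}$ sends $\mu|_{W_t}$ to the restriction of $\mu_t$ to $\phi^t_{\bu}(W_t)$. Hence
\[
\int_0^1\!\!\int_{W_t}\Big|\frac{d}{dt}\log r(\phi^t_{\bu}(x))\Big|\,d\mu(x)\,dt\le\int_M\frac{|Xr|}{r}\,dV<\infty,
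\]
by~\eqref{eq:bounds}, Lemma~\ref{lem:integr} and $s\le4$. Thus, for almost every initial point, $r$ stays bounded away from zero as long as the trajectory exists. Such a trajectory exists on all of $[0,1]$. Then $(\phi^t_{\bu})_\#\mu\le\mu_t$, and equality holds because both are probability measures.
\end{proof}

The bounded solution for $s=3$ has a consequence of independent interest. For $q=2$ it is the spectral gap on which the sub-Laplacian method of~\cite{KL,E24} relies. It can fail in type $4$; see Remark~\ref{rem:poinc}.

\begin{corollary}\label{cor:poinc}
Let \eqref{eq:sys} be bracket generating on $M$, let $\partial M$ have type at most $3$, and let $1\le q<\infty$. There is a constant $C$ such that, for all $\varphi\in C^1(M)$,
\[
\inf_{c\in\R}\|\varphi-c\|_{L^q(M)}\le C\sum_i\|f_i\varphi\|_{L^q(M)}.
\]
\end{corollary}

\begin{proof}
Take a smooth $g$ with zero mean that equals $1$ outside a compact set $K\subset\Mo$. The system is controllable in $\Mo$ by Chow's theorem, so there is a field $X$ with $\dv X=g$ satisfying~\eqref{eq:bounds} for $s=3$. Since $|Xr|\le C\sqrt r$, integration by parts on $\{r>\eps\}$ gives, as $\eps\to0$, the identity $\int|\varphi|^qg\,dV=-\int X|\varphi|^q\,dV$. Therefore
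\[
\|\varphi\|_{L^q(M)}^q\le C\|\varphi\|_{L^q(M)}^{q-1}\sum_i\|f_i\varphi\|_{L^q(M)}+C\|\varphi\|_{L^q(K)}^q .
\]
Apply Jerison's Poincar\'e inequality on small sub-Riemannian balls~\cite{Jer} along a finite chain of balls in $\Mo$ covering $K$. After subtracting a constant from $\varphi$, it bounds $\|\varphi\|_{L^q(K)}$ by $C\sum_i\|f_i\varphi\|_{L^q(M)}$. Young's inequality concludes the proof.
\end{proof}

\section{Optimal transport via confined feedback}\label{sec:maps}

We now prescribe the transport map. Let $\Emb_0(M)$ be the set of smooth embeddings $M\to M$ that are joined to the identity by a smooth path of embeddings $M\to M$. It contains all diffeomorphisms of $M$ isotopic to the identity. It also contains the time-one flow of every smooth confined feedback, whatever the system. So it is the largest set one can hope to reach.

\subsection{Preliminaries on optimal transport}

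Let $\Omega\subset\R^n$ be a smooth, bounded, uniformly convex domain, and let $\mu,\nu$ be smooth and positive on $\overline\Omega$. The \emph{optimal transport map} $T$ minimizes $\int|T(x)-x|^2d\mu$ among the maps with $T_\#\mu=\nu$. By the regularity theory of Caffarelli and Urbas~\cite{Caf,Urb}, $T$ is a smooth diffeomorphism of $\overline\Omega$, and $T=\nabla\psi$ with $D^2\psi>0$ on $\overline\Omega$.

The maps $x\mapsto(1-t)x+tT(x)$ are gradients of uniformly convex functions, hence embeddings, and they take values in $\overline\Omega$ by convexity. Therefore
\begin{equation}\label{eq:brenier}
T\in\Emb_0(\overline\Omega).
\end{equation}

\subsection{Main result}

\begin{theorem}\label{thm:maps}
Let \eqref{eq:sys} be controllable in $\Mo$, and let $\partial M$ have type at most $2$. Then for every $P\in\Emb_0(M)$ there is a smooth confined feedback $\bu$ with $\phi^1_{\bu}=P$ on $M$.

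In particular, if $M$ is the closure of a smooth, bounded, uniformly convex domain of $\R^n$, this holds for the optimal transport map between any two smooth positive measures.
\end{theorem}

The theorem follows from Proposition~\ref{prop:int} and the next statement, which is proved in Subsection~\ref{sec:lift}.

\begin{proposition}\label{prop:lift}
If $\partial M$ has type at most $2$, there is a smooth confined feedback whose time-one flow maps $M$ into $\Mo$.
\end{proposition}

\begin{remark}\label{rem:switch}
Without constraints, feedbacks that are piecewise constant in time suffice~\cite{AC,CV}. Here they do not. Take the unit ball of $\R^3$, with $r=(1-|x|^2)/2$, $f_1=\partial_{x_1}$ and $f_2=\partial_{x_2}+x_1\partial_{x_3}$. The boundary has type $2$. At the poles $(0,0,\pm1)$, a horizontal field $X=w_1f_1+w_2f_2$ satisfies $Xr=0$ and $X^2r=-w_1^2-w_2^2\mp w_1w_2$. So its trajectory leaves the ball at once, unless $X$ vanishes at the pole. A confined feedback with finitely many switchings between time-independent laws therefore fixes both poles.
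\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:maps}]
Let $L:M\to\Mo$ be the time-one flow given by Proposition~\ref{prop:lift}, and let $P_t$ be a smooth path of embeddings from the identity to $P$. Then $L\circ P_t$ is an isotopy of embeddings of the compact manifold $M$ into $\Mo$. By the isotopy extension theorem~\cite[Chapter 8]{Hirsch}, there is $R\in\Diff_c(\Mo)$ with $R\circ L=L\circ P$.

Apply first the feedback that produces $L$. Then apply a feedback that produces $R$, as in Proposition~\ref{prop:int}. Finally run the first feedback backwards. A point $x\in M$ goes to $L(x)$, then to $L(P(x))$, and then to $P(x)$. In the last stage it retraces the trajectory from $P(x)$ to $L(P(x))$, which lies in $M$. So the concatenation is confined. The last assertion follows from~\eqref{eq:brenier}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lift}}\label{sec:lift}

A commutator loop of size $\delta$ can increase $r$ by an amount of order $\delta^2$, but during the loop $r$ may decrease by an amount of order $\delta|h|+\delta^2$. We first create a margin proportional to $|h|^2$, which absorbs the term $\delta|h|$. We then use infinitely many loops of slowly increasing size, each protected by the gain of those before it.

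All computations take place on the closed manifold containing $M$. Set
\[
Z=\sum_ih_if_i,\qquad V=Z+\sum_{i<j}\omega_{ij}[f_i,f_j].
\]
Then $Zr=|h|^2$, and by assumption $Vr=|h|^2+\sum_{i<j}\omega_{ij}^2>0$ on $\partial M$.

\medskip\noindent\emph{Step 1: the initial margin.}
Since $Zr\ge0$, we have $e^{tZ}(M)\subset M$ for $t\ge0$. There is a constant $C_0$ with $\big|Z|h|^2\big|\le C_0|h|^2$. Hence, for $x\in M$,
\[
r(e^Zx)\ge\int_0^1|h(e^{tZ}x)|^2dt\ge e^{-C_0}|h(e^Zx)|^2 .
\]
Put $\tilde r=r-c|h|^2$, with $0<c\le e^{-C_0}$. Then $e^Z(M)\subset\{\tilde r\ge0\}\subset M$. As $c\to0$, the function $\tilde r$ tends to $r$ in $C^1$. So we can fix $c$, and constants $\kappa,\bar\eps>0$, such that
\begin{equation}\label{eq:V}
V\tilde r\ge2\kappa\quad\text{on }\{|\tilde r|\le2\bar\eps\}.
\end{equation}

\medskip\noindent\emph{Step 2: short trajectories.}
Let $\gamma$ be a trajectory of length at most $\ell$ starting at $x$. Along it, $\dot r=\sum_iu_ih_i(\gamma)$ and $|h(\gamma)|\le|h(x)|+C\ell$. Since $\ell|h|\le c|h|^2+\ell^2/(4c)$, we get
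\begin{equation}\label{eq:short}
r(\gamma(t))\ge r(x)-\ell|h(x)|-C\ell^2\ge\tilde r(x)-C_1\ell^2,
\end{equation}
where $C_1$ does not depend on $x$ or $\ell$.

\medskip\noindent\emph{Step 3: one loop.}
Since $\omega_{ij}[f_i,f_j]=[\omega_{ij}f_i,f_j]+(f_j\omega_{ij})f_i$, we can write $V=V_0+\sum_{i<j}[\omega_{ij}f_i,f_j]$ with $V_0$ horizontal. For $0<\delta\le1$, let $Q_\delta$ be the composition, in a fixed order, of $e^{\delta^2V_0}$ and of the commutators
\[
e^{-\delta f_j}\circ e^{-\delta\omega_{ij}f_i}\circ e^{\delta f_j}\circ e^{\delta\omega_{ij}f_i},\qquad i<j .
\]
Using fixed bump functions of time, we realize $Q_\delta$ as the time-one flow of a smooth feedback $\bu^\delta$. This feedback vanishes near $t=0$ and $t=1$, and is $O(\delta)$ in every $C^k$ norm. In particular its trajectories have length at most $C_2\delta$.

The usual expansion of a commutator gives $\tilde r\circ Q_\delta=\tilde r+\delta^2V\tilde r+O(\delta^3)$, uniformly. By~\eqref{eq:V}, for all small $\delta$,
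\begin{equation}\label{eq:gain}
\tilde r(Q_\delta(x))\ge\min\{\tilde r(x)+\kappa\delta^2,\ \bar\eps\}\qquad\text{whenever }\tilde r(x)\ge0 .
\end{equation}

\medskip\noindent\emph{Step 4: infinitely many loops.}
Choose $\theta\in(0,1)$ with $\kappa\theta^2/(1-\theta^2)>C_1C_2^2$. For $k\ge1$ set
\[
\delta_k=\delta_0\theta^k,\qquad\eps_k=\kappa\sum_{j>k}\delta_j^2>C_1C_2^2\delta_k^2 .
\]
Take $\delta_0$ so small that~\eqref{eq:gain} holds for $\delta\le\delta_0$ and that $\eps_1\le\bar\eps$. On $[\frac1{k+1},\frac1k]$ let $\bu$ be $\bu^{\delta_k}$, rescaled in time so as to produce $Q_{\delta_k}$. Set $\bu(0,\cdot)=0$. The $\delta_k$ decay exponentially, while the lengths of the intervals decay polynomially. Hence all derivatives of $\bu$ tend to zero as $t\to0$, and $\bu$ is smooth.

Let $\tilde r(x)\ge0$. Iterating~\eqref{eq:gain} gives
\[
\tilde r\big(Q_{\delta_{k+1}}\circ\dots\circ Q_{\delta_N}(x)\big)\ge\kappa\sum_{j=k+1}^N\delta_j^2 .
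\]
This composition equals $\phi_{\bu}^{1/(k+1)}\circ(\phi_{\bu}^{1/(N+1)})^{-1}$. Letting $N\to\infty$, we find $\tilde r(\phi_{\bu}^{1/(k+1)}(x))\ge\eps_k$. By~\eqref{eq:short},
\[
r(\phi^t_{\bu}(x))\ge\eps_k-C_1C_2^2\delta_k^2>0\qquad\text{for }t\in\Big[\frac1{k+1},\frac1k\Big].
\]
Thus $\phi^t_{\bu}$ maps $\{\tilde r\ge0\}$ into $\Mo$ for every $t\in(0,1]$. The feedback producing $e^Z$, followed by $\bu$, has the required properties.\qed

\section{Obstructions to confined transport}\label{sec:obs}

\begin{definition}
A characteristic point $p$ is \emph{nondegenerate} if $f_1,\dots,f_m$ span a distribution of constant rank $k$ near $p$, and the map $h|_{\partial M}$ has rank $k$ at $p$.
\end{definition}

\subsection{Main result}

\begin{theorem}\label{thm:pinned}
Let $p\in\partial M$ be a nondegenerate characteristic point of type at least $3$, and let $\bu$ be a regular confined feedback. Then $\phi^t_{\bu}(p)=p$ for all $t$. If moreover $\phi^1_{\bu}(M)=M$, then $\det D\phi^1_{\bu}(p)=1$.

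In particular, if $\mu,\nu$ are smooth and positive and $(\phi^1_{\bu})_\#\mu=\nu$, then $\rho_\mu(p)=\rho_\nu(p)$.
\end{theorem}

No convexity is assumed. A single agent at $p$ may well be able to enter $\Mo$; the theorem says that a regular feedback which moves it must push some other agent through the wall. We postpone the proof to Subsection~\ref{sec:pinned} and first draw the consequences. We say that $\mu$ can be \emph{steered} to $\nu$ if $(\phi^1_{\bu})_\#\mu=\nu$ for some regular confined $\bu$. We call $M$ \emph{steerable} if this holds for all smooth positive $\mu,\nu$.

\begin{corollary}\label{cor:iff}
Let \eqref{eq:sys} be controllable in $\Mo$, and let all characteristic points be nondegenerate. The following are equivalent:
\begin{itemize}
\item[$(a)$] $\partial M$ has type at most $2$;
\item[$(b)$] every $P\in\Emb_0(M)$ is the time-one flow of a regular confined feedback;
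\item[$(c)$] $M$ is steerable.
\end{itemize}
If $M$ is the closure of a smooth, bounded, uniformly convex domain, they are also equivalent to:
\begin{itemize}
\item[$(d)$] every optimal transport map between smooth positive measures is the time-one flow of a regular confined feedback.
\end{itemize}
\end{corollary}

\begin{proof}
By Theorems~\ref{thm:ce} and~\ref{thm:maps}, $(a)$ implies the other statements. Suppose that $p$ has type at least $3$. Some element of $\Emb_0(M)$ moves $p$, and some smooth positive densities differ at $p$. By Theorem~\ref{thm:pinned}, $(b)$, $(c)$ and $(d)$ all fail.
\end{proof}

In the next statement, domains are connected, smooth, and have compact closure in $E$. \emph{Generic} means belonging to an open dense set for the $C^\infty$ topology on boundaries.

\begin{corollary}\label{cor:generic}
Let $f_1,\dots,f_m$ span a bracket generating distribution $D$ of constant rank on an open set $E\subset\R^n$. Let $D^2$ be spanned by the fields $f_i$ and $[f_i,f_j]$. For a domain $\Omega$ put $\Gamma=\{p\in\partial\Omega: D^2_p\subset T_p\partial\Omega\}$.
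\begin{itemize}
\item[$(i)$] For generic $\Omega$, the closure $\overline\Omega$ is steerable if and only if $\Gamma=\emptyset$.
\item[$(ii)$] The closure of every domain is steerable if and only if $D^2_x=\R^n$ for all $x\in E$.
\item[$(iii)$] If $D^2$ has constant rank less than $n$, then $\Gamma\ne\emptyset$ for every convex $\Omega$. Hence the closure of a generic uniformly convex domain is not steerable.
\item[$(iv)$] Let $D^2$ have constant rank, let the brackets of length at most $3$ span $\R^n$ everywhere, and let $\Omega$ be generic. Then a smooth positive $\mu$ can be steered to a smooth positive $\nu$ if and only if $\rho_\mu=\rho_\nu$ on $\Gamma$.
\end{itemize}
\end{corollary}

\begin{proof}
$(i)$ The conditions $r=0$ and $dr|_D=0$ define a closed submanifold of the space of $1$-jets of functions. Nondegeneracy means that the $1$-jet of $r$ is transversal to it. This is generic by Thom's transversality theorem, and Corollary~\ref{cor:iff} applies.

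$(ii)$ Sufficiency is Theorem~\ref{thm:ce}$(i)$. Conversely, let $e$ be a unit vector orthogonal to $D^2_p$, and let $f_1(p),\dots,f_k(p)$ be a basis of $D_p$. Consider the ball defined by $r(x)=\langle e,x-p\rangle-|x-p|^2/(2\eps)$. The point $p$ has type at least $3$, and
\[
f_jh_i(p)=-\eps^{-1}\langle f_i(p),f_j(p)\rangle+O(1),\qquad i,j\le k .
\]
For small $\eps$ this matrix is invertible. Since the vectors $f_j(p)$ are tangent to the sphere, $p$ is nondegenerate, and Theorem~\ref{thm:pinned} applies.

$(iii)$ As $\overline\Omega$ is contractible, the bundle $(D^2)^\perp$ has a continuous unit section $e$ over it. The map $e|_{\partial\Omega}$ has degree $0$, while the Gauss map has degree $1$. So the two are opposite at some point, and that point belongs to $\Gamma$.

$(iv)$ Necessity follows from Theorem~\ref{thm:pinned} and the proof of $(i)$. For generic $\Omega$, the section $dr|_{D^2}$ of $(D^2)^*|_{\partial\Omega}$ is also transversal to the zero section. By Hadamard's lemma, $\mathcal I$ then consists of all smooth functions vanishing on $\Gamma$. Now apply Theorem~\ref{thm:ce}$(ii)$.
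\end{proof}

\subsection{Proof of Theorem~\ref{thm:pinned}}\label{sec:pinned}

Take coordinates centered at $p$, and write $\phi^t=\phi^t_{\bu}$. All the trajectories used below stay near $0$. Expressing the closed-loop field in a local frame, we may assume that $m=k$ and that the $f_i$ are linearly independent. Let $D$ be the span of the vectors $f_i(0)$, and let $\Pi=T_0\partial M$. Then $D\subset\Pi$.

\medskip\noindent\emph{Step 1: an approximate first integral.}
Since $p$ has type at least $3$,
\[
dh_i(0)f_j(0)-dh_j(0)f_i(0)=[f_j,f_i]r(0)=0 .
\]
So there is a symmetric bilinear form $B$ on $\R^n$ with $B(f_i(0),\cdot)=dh_i(0)$ for all $i$. The function $\zeta(x)=r(x)-\frac12B(x,x)$ satisfies
\begin{equation}\label{eq:zeta}
f_i\zeta(x)=h_i(x)-B(f_i(x),x)=O(|x|^2).
\end{equation}
Nondegeneracy says that
\begin{equation}\label{eq:nd}
\text{the map }D\to\Pi^*,\quad a\mapsto B(a,\cdot)|_\Pi,\quad\text{is injective.}
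\end{equation}

Let $\gamma(t)=\phi^t(0)$, and let $t_0\in[0,1]$ be the largest time such that $\gamma=0$ on $[0,t_0]$. Then $\bu(t,0)=0$ for almost every $t\le t_0$. At those times the differential at $0$ of the closed-loop field has range in $D$. Hence $A=D\phi^{t_0}(0)$ satisfies
\begin{equation}\label{eq:A}
(A-\mathrm{Id})\R^n\subset D .
\end{equation}
Also $|\phi^t(x)|\le C|x|$ and $|\bu(t,\phi^t(x))|\le C|x|$ for almost every $t\le t_0$. So~\eqref{eq:zeta} gives
\begin{equation}\label{eq:cubic}
\zeta(\phi^{t_0}(x))=\zeta(x)+O(|x|^3).
\end{equation}

\medskip\noindent\emph{Step 2: blow-up at the time of departure.}
Suppose that $t_0<1$. Choose times $t_j\downarrow t_0$ such that $\delta_j=|\gamma(t_j)|=\max_{[0,t_j]}|\gamma|>0$. For $t\in[t_0,t_j]$, the distance of $\dot\gamma(t)$ from $D$ is $O(\delta_j)$. Hence the distance of $\gamma(t_j)$ from $D$ is $o(\delta_j)$. Along a subsequence, $\gamma(t_j)/\delta_j$ tends to a unit vector $v\in D$.

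Given $\xi\in\Pi$, choose $x_j\in\partial M$ with $x_j=\delta_j\xi+o(\delta_j)$. Then
\[
y_j=\phi^{t_j}(x_j)=\delta_j(A\xi+v)+o(\delta_j),
\]
and the trajectory of $x_j$ stays within $O(\delta_j)$ of $0$ up to time $t_j$. By~\eqref{eq:cubic} and~\eqref{eq:zeta},
\[
\zeta(y_j)-\zeta(x_j)=O(\delta_j^3)+O\big((t_j-t_0)\delta_j^2\big)=o(\delta_j^2).
\]
Confinement gives $r(y_j)\ge0=r(x_j)$. Dividing by $\delta_j^2$ and passing to the limit, we obtain $B(A\xi+v,A\xi+v)\ge B(\xi,\xi)$. By homogeneity and continuity,
\begin{equation}\label{eq:pos}
B(A\xi+\tau v,A\xi+\tau v)-B(\xi,\xi)\ge0\qquad\text{for all }(\xi,\tau)\in\Pi\times\R .
\end{equation}

\medskip\noindent\emph{Step 3: an index count.}
The left side of~\eqref{eq:pos} equals $B(a,b)$, where
\[
a=(A-\mathrm{Id})\xi+\tau v\in D,\qquad b=a+2\xi\in\Pi .
\]
The map $(\xi,\tau)\mapsto(a,b)$ is injective, because $v\ne0$. So the quadratic form $(a,b)\mapsto B(a,b)$ on $D\times\Pi$ is nonnegative on a subspace of dimension $n$.

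On the other hand, by~\eqref{eq:nd} there is a linear map $J:D\to\Pi$ with $B(a,Ja)=-|a|^2$. The form is negative definite on the graph of $J$, which has dimension $k$. Since $\dim(D\times\Pi)=n+k-1$, the two subspaces share a nonzero vector. This is a contradiction. Hence $t_0=1$, and $p$ is fixed at all times.

\medskip\noindent\emph{Step 4: the Jacobian.}
Now $A=D\phi^1(0)$. If $\phi^1(M)=M$, then $\phi^1$ preserves $\partial M$, on which $\zeta=-\frac12B(x,x)$. By~\eqref{eq:cubic}, $A|_\Pi$ preserves the form $B|_\Pi$, and hence also its kernel $N$. By~\eqref{eq:A} and~\eqref{eq:nd}, $(A-\mathrm{Id})N\subset N\cap D=\{0\}$.

Thus $A$ is the identity on $N$. It induces the identity on $\R^n/\Pi$ by~\eqref{eq:A}, and an isometry of a nondegenerate form on $\Pi/N$. Therefore $\det A=\pm1$, and the sign is positive because $A$ is the differential of a flow.

Finally, suppose that $(\phi^1)_\#\mu=\nu$. The compact set $\phi^1(M)$ has full $\nu$-measure, so it equals $M$. The change of variables formula gives $\rho_\mu(p)=\rho_\nu(p)\det A=\rho_\nu(p)$.\qed

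\subsection{Sharpness of the thresholds}

Let $M$ be the closed unit ball of $\R^3$ with the Lebesgue measure. For $s\ge3$ consider
\begin{equation}\label{eq:ex}
f_1=\partial_{x_1},\qquad f_2=\partial_{x_2}+x_1^{s-1}\partial_{x_3}.
\end{equation}
This system is bracket generating. With $r=(1-|x|^2)/2$ we have $h=-(x_1,\,x_2+x_1^{s-1}x_3)$. The characteristic points are the two poles. They are nondegenerate and have type $s$.

For $s=3$, the ideal $\mathcal I$ consists of the functions vanishing at the poles. By Theorems~\ref{thm:ce}$(ii)$ and~\ref{thm:pinned}, $\mu$ can be steered to $\nu$ exactly when their densities agree at both poles.

The lower bounds below allow each agent to choose its own control, even at random. A \emph{plan} from $\mu$ to $\nu$ is a probability measure $\eta$ on the trajectories $\gamma:[0,1]\to M$ of finite length $\ell(\gamma)$, under which $\gamma(0)$ has law $\mu$ and $\gamma(1)$ has law $\nu$.

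\begin{proposition}\label{prop:sharp}
Consider system~\eqref{eq:ex} and the pole $p=(0,0,-1)$. Let $\mu,\nu$ be smooth and positive with $\rho_\mu(p)\ne\rho_\nu(p)$, and let $\eta$ be a plan from $\mu$ to $\nu$.
\begin{itemize}
\item[$(i)$] If $s=3$, then $\eta$ is not concentrated on the trajectories of any feedback that is continuous on $[0,1]\times M$.
\item[$(ii)$] If $s\ge4$ and $q\ge\max\{1,4/(s-3)\}$, then $\int\ell(\gamma)^q\,d\eta=\infty$. In particular the controls are unbounded if $s=4$, and have infinite mean energy if $s=5$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $z=x_3+1$. On $M$ we have $x_1^2+x_2^2\le2z$, so every trajectory in $M$ satisfies
\begin{equation}\label{eq:zdot}
|\dot z|\le(2z)^{(s-1)/2}|u| .
\end{equation}
Moreover, as $\eps\to0$,
\begin{equation}\label{eq:cap}
\mu\{z<\eps\}\sim\pi\rho_\mu(p)\eps^2,\qquad\nu\{z<\eps\}\sim\pi\rho_\nu(p)\eps^2 .
\end{equation}

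$(i)$ Suppose that $\eta$ is concentrated on the trajectories of a continuous feedback $\bu$. By~\eqref{eq:zdot}, along each of them $z$ varies by a bounded factor. Since $\mu$ has full support, there is a sequence of these trajectories whose initial points tend to $p$. They converge to $p$ uniformly. Passing to the limit in the integral form of $(\dot x_1,\dot x_2)=\bu$ gives $\bu(t,p)=0$ for all $t$.

Fix $\kappa>0$. A trajectory that starts or ends close enough to $p$ stays in the region where $|\bu|\le\kappa$. Along it, $z$ varies by a factor at most $e^{2\kappa}$. So $\mu\{z<\eps\}\le\nu\{z<e^{2\kappa}\eps\}$ for small $\eps$, and the same holds with $\mu$ and $\nu$ exchanged. Letting $\eps\to0$ and then $\kappa\to0$, we get $\rho_\mu(p)=\rho_\nu(p)$ from~\eqref{eq:cap}. This is a contradiction.

$(ii)$ Let $F=z^{-(s-3)/2}$. By~\eqref{eq:zdot}, a trajectory of finite length that does not start at $p$ never reaches $p$, and satisfies $|F(\gamma(1))-F(\gamma(0))|\le C\ell(\gamma)$. Let $F_\mu^*$ and $F_\nu^*$ be the decreasing rearrangements of $F$ on $(0,1)$ with respect to $\mu$ and $\nu$. On the real line the monotone coupling is optimal for convex costs, so
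\[
C^q\int\ell(\gamma)^q\,d\eta\ge\int_0^1|F_\mu^*(\alpha)-F_\nu^*(\alpha)|^q\,d\alpha .
\]
By~\eqref{eq:cap}, $F_\mu^*(\alpha)\sim(\pi\rho_\mu(p)/\alpha)^{(s-3)/4}$ as $\alpha\to0$, and likewise for $\nu$. Since $\rho_\mu(p)\ne\rho_\nu(p)$, the integrand is comparable to $\alpha^{-q(s-3)/4}$ near $0$, and the integral diverges. The last assertion follows from $\ell(\gamma)^2\le\int_0^1|u|^2dt$.
\end{proof}

\begin{remark}\label{rem:poinc}
For $s=4$ the same example shows that Corollary~\ref{cor:poinc} is sharp. Let $\varphi=\chi(z/\eps)$, where $\chi$ is a compactly supported cutoff equal to $1$ near $0$. Then $f_1\varphi=0$ and $|f_2\varphi|\le C\sqrt\eps$. The support of $\varphi$ and the set $\{\varphi=1\}$ both have volume of order $\eps^2$. Letting $\eps\to0$, we see that the Poincar\'e inequality fails for every $1\le q<\infty$.
\end{remark}

\begin{remark}
Two questions are not settled here. We give no necessary and sufficient condition at degenerate characteristic points of type at least $3$. Nor do we know whether, in types $3$ and $4$, the optimal transport map itself can always be realized inside the domain by a feedback of finite energy.
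\end{remark}

\end{document}
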